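\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\mathrm{w}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Worst-case attraction radius of homogeneous time-delay systems: The Razumikhin estimate has the optimal exponent and the complete type functional doubles it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the known estimates of the attraction region can be improved for continuously differentiable homogeneous time-delay systems of degree $\mu>1$. We fix a bound $n\geq2$ on the dimension, bounds on the first derivatives, and an overshoot $M>1$ in the decay estimate of the delay-free system. Let $L$ be the Lipschitz bound of that system on the unit ball, and let $T$ be the time after which its decay estimate guarantees return to this ball. Up to factors polynomial in $T$, the worst-case attraction radius $R$ for delay $h$ satisfies $hR^{\mu-1}=e^{-LT/2}$ as $T\to\infty$. The existing Lyapunov--Razumikhin estimate attains this value with a suitable Lyapunov function. In the same worst-case sense, the complete type Lyapunov--Krasovskii functional gives $e^{-LT}$, even when its homogeneous Lyapunov function and its weights are optimised. An exponentially small radius, and an exponential gap between the two estimates, also occur for cubic systems in $\R^3$ with bounded coefficients.
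\end{abstract}

\section{Introduction}

A homogeneous system of degree $\mu>1$ that is asymptotically stable without delay remains locally asymptotically stable for every delay \citep{AZ12,AZ14}. The practical value of this property depends on the size of the attraction region. Inner estimates of this region have been obtained by the Lyapunov--Razumikhin method \citep{AZ14} and by a Lyapunov--Krasovskii functional of complete type \citep{ZA19,ZA21}. The functional was later extended to several delays \citep{AlZ21} and to weighted dilations \citep{EA21,PAM21}, and was combined with the Razumikhin condition \citep{PAM21}.

\citet{PAMZ21} made all the constants of both methods explicit, derived estimates of the solutions from the functional, and compared the two methods. The Razumikhin method gave the better convergence rates, while in their scalar example the functional gave the larger attraction region. Both methods start from a Lyapunov function of the delay-free system, and this function is kept fixed in the comparison. It thus remains to find out what each method yields with the best Lyapunov function, and whether some other method could do much better. The latter question requires upper bounds on the true attraction radius. For individual systems such bounds can be sought numerically \citep{SHG19}, but we know of no worst-case analysis for the present class.

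Our aim is to answer both questions in terms of the delay-free response. Suppose that the delay-free solutions satisfy Zubov's estimate with overshoot $M>1$ and rate $c$, and put $T=(M^{\mu-1}-1)/c$. Keep $M$, the bounds on the first derivatives, and a bound $n\ge2$ on the dimension fixed. Let $L$ be the Lipschitz bound of the delay-free system on the unit ball. Theorem~\ref{th:main} gives the following worst-case values of $h\cdot(\text{radius})^{\mu-1}$ for large $T$, up to factors polynomial in $T$:
\begin{center}
\begin{tabular}{ccc}
\hline
True radius & Best Razumikhin estimate & Best complete type estimate\\
\hline
\rule{0pt}{13pt}$e^{-LT/2}$ & $e^{-LT/2}$ & $e^{-LT}$\\
\hline
\end{tabular}
\end{center}
One planar family realises all three values. Hence no method can improve the exponent of the Razumikhin estimate on this class. On the other hand, for fixed $h$, the functional certifies only about the square of the true radius of this family. The loss is not caused by crude bounding, since the functional actually increases at some states of that size.

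The proofs use several classical ideas. Our Lyapunov function is a smoothed two-sided variant of the integral of \citet{Mas49}; homogeneous converse theorems are due to \citet{Zub64} and \citet{Ros92}. Quantitative converse theorems for delay-free systems, concerned with polynomial degree and with certified rates, are given by \citet{PP12} and \citet{JP26}. The planar example uses slow passage near a saddle-node. The cubic example uses the sensitivity to small forcing of slow passage through a bifurcation \citep[see][]{Nei87}. The step from a large gradient to a much larger Hessian is in the spirit of Landau's inequality.

Section~2 recalls the two estimates. Section~3 establishes the worst-case bounds. Section~4 treats the cubic example, and Section~5 discusses the scope of the results.

\textbf{Notation:} We write $\nu=\mu-1$. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $\|\varphi\|_h$ is the maximum norm of a continuous function on $[-h,0]$. The gradient and the Hessian of $V$ are $\nabla V$ and $V''$. The matrix $J$ rotates the plane by $\pi/2$.

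\section{Previous results}

Consider the system
\begin{equation}\label{sys}
\dot x(t)=f(x(t),x(t-h)),\qquad h>0,
\end{equation}
where $f$ is continuously differentiable and positively homogeneous of degree $\mu>1$. The delay-free system is
\begin{equation}\label{free}
\dot z=F(z),\qquad F(z)=f(z,z).
\end{equation}
The attraction radius $R(f)$ is the supremum of those $\Delta$ for which $\|\varphi\|_h<\Delta$ implies $x(t,\varphi)\to0$.

\subsection{Properties of homogeneous systems}

There are positive constants $m,m_1,m_2$ such that
\begin{equation}\label{fb}
\begin{gathered}
\|f(x,y)\|\le m(\|x\|^\mu+\|y\|^\mu),\\
\|\partial_xf(x,y)\|\le m_1(\|x\|^\nu+\|y\|^\nu),\qquad
\|\partial_yf(x,y)\|\le m_2(\|x\|^\nu+\|y\|^\nu).
\end{gathered}
\end{equation}
If \eqref{free} is asymptotically stable, then for some $M\ge1$ and $c>0$ all its solutions satisfy
\begin{equation}\label{zubov}
\|z(t)\|\le M\|z(0)\|\bigl(1+c\|z(0)\|^\nu t\bigr)^{-1/\nu},\qquad t\ge0.
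\end{equation}
Moreover, there is a twice continuously differentiable function $V$, homogeneous of degree $\gamma\ge2$, such that
\begin{equation}\label{Vb}
\begin{gathered}
k_0\|x\|^\gamma\le V(x)\le k_1\|x\|^\gamma,\qquad \nabla V(x)^\top F(x)\le-\w\|x\|^{\gamma+\nu},\\
\|\nabla V(x)\|\le k_2\|x\|^{\gamma-1},\qquad \|V''(x)\|\le k_3\|x\|^{\gamma-2},
\end{gathered}
\end{equation}
with positive constants \citep{Zub64,Ros92}. We call any such $V$ \emph{admissible}.

\subsection{The existing estimates}

Both methods give a ball $\|\varphi\|_h<\Delta$ on which, for some $c_1,c_2>0$,
\begin{equation}\label{est}
\|x(t,\varphi)\|\le c_1\|\varphi\|_h\bigl(1+c_2\|\varphi\|_h^\nu t\bigr)^{-1/\nu},\qquad t\ge0.
\end{equation}
We state them with the constants of \citet{PAMZ21}.

\begin{theorem}[\citealp{AZ12,AZ14,PAMZ21}]\label{th:LR}
Let $V$ be admissible, $\alpha>1$, $\kappa=(k_0/k_1)^{1/\gamma}$, and let $\delta>0$ satisfy
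\[
2mm_2k_2\Bigl(\frac{\alpha k_1}{k_0}\Bigr)^{\mu/\gamma}\Bigl(1+\Bigl(\frac{\alpha k_1}{k_0}\Bigr)^{\nu/\gamma}\Bigr)h\delta^\nu<\w.
\]
Then \eqref{est} holds for $\|\varphi\|_h<\Delta$, where $\Delta$ is the positive root of
\[
\Delta+mh\Delta^\mu=\kappa\delta\bigl(1+\nu mh(\kappa\delta)^\nu\bigr)^{-1/\nu}.
\]
\end{theorem}

The complete type functional is
\begin{equation}\label{func}
v(\varphi)=V(\varphi(0))+\nabla V(\varphi(0))^\top\!\int_{-h}^0 f(\varphi(0),\varphi(\tau))\,d\tau
+\int_{-h}^0\bigl(\w_1+(h+\tau)\w_2\bigr)\|\varphi(\tau)\|^{\gamma+\nu}d\tau .
\end{equation}
With $x=\varphi(0)$ and $g=f(x,\varphi(-h))$, its right derivative along \eqref{sys} is
\begin{equation}\label{vdot}
\begin{split}
\dot v(\varphi)={}&\nabla V(x)^\top F(x)+g^\top V''(x)\int_{-h}^0f(x,\varphi(\tau))\,d\tau
+\nabla V(x)^\top\!\int_{-h}^0\partial_xf(x,\varphi(\tau))\,g\,d\tau\\
&+(\w_1+h\w_2)\|x\|^{\gamma+\nu}-\w_1\|\varphi(-h)\|^{\gamma+\nu}-\w_2\int_{-h}^0\|\varphi(\tau)\|^{\gamma+\nu}d\tau .
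\end{split}
\end{equation}

\begin{theorem}[\citealp{ZA19,PAMZ21}]\label{th:LK}
Let $V$ be admissible. Let $\w_0,\w_1,\w_2,\chi,\delta>0$ satisfy $\w_0+\w_1+h\w_2=\w$, $k_2m\chi^{2(\gamma-1)}<\w_1$, and
\[
a_1=k_0-k_2m(1+\chi^{-2\mu})h\delta^\nu>0,\qquad
h\delta^\nu<\frac{\min\{\w_0/4,\ \w_1/2,\ h\w_2/2\}}{mm_1k_2+m^2k_3}.
\]
Then $\dot v(\varphi)\le0$ for $\|\varphi\|_h\le\delta$, and \eqref{est} holds for $\|\varphi\|_h<\Delta$, where $\Delta$ is the positive root of
\[
k_1\Delta^\gamma+(2k_2m+\w_1+h\w_2)h\Delta^{\gamma+\nu}=a_1\delta^\gamma .
\]
\end{theorem}

\section{Worst-case estimates of the attraction region}

Let $\Delta_R(f)$ and $\Delta_K(f)$ be the suprema of the radii $\Delta$ in Theorems~\ref{th:LR} and~\ref{th:LK}. They are taken over all admissible $V$, of any degree, and over all choices of the other parameters.

We also use a quantity that does not depend on how \eqref{vdot} is bounded. Let $\delta_K(f)$ be the supremum of those $\delta$ for which some admissible $V$ and some $\w_1,\w_2\ge0$ give
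\[
\dot v(\varphi)\le0\quad\text{whenever}\quad \|\varphi\|_h=\|\varphi(0)\|\le\delta .
\]
Since $\Delta\le\delta$ in Theorem~\ref{th:LK},
\begin{equation}\label{order}
\Delta_R\le R,\qquad \Delta_K\le\min\{R,\delta_K\}.
\end{equation}

Fix $n\ge2$, $\mu>1$, $M>1$ and $\Lambda>L>0$, and put $A=M^\nu$. Let $\mathcal F_T$ be the class of systems \eqref{sys} of dimension at most $n$ such that
\begin{itemize}
\item \eqref{fb} holds with $m=m_1=m_2=\Lambda$, and $\|F'(z)\|\le L\|z\|^\nu$;
\item \eqref{zubov} holds with $c=(A-1)/T$.
\end{itemize}
For $\|z(0)\|=1$, the right-hand side of \eqref{zubov} equals one at $t=T$.

Replacing $(f,h,T,\Lambda)$ by $(f/L,Lh,LT,\Lambda/L)$ only rescales time and does not change the four radii. \emph{We therefore take $L=1$ in the lemmas.} In this section $C$ denotes positive constants that depend only on $n,\mu,M,L,\Lambda$ and may change from line to line. The time $T$ is assumed to be large in terms of the same parameters.

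\subsection{A Lyapunov function for the whole class}

Put $G(z)=F(z)/\|z\|^\nu$ for $z\ne0$. Euler's identity gives $\|G(z)\|\le\|z\|/\mu$ and $\|G'(z)\|\le2$. The flow $\Phi_s$ of $G$ is defined for all $s\in\R$ and is homogeneous of degree one. Along an orbit write $r(s)=\|\Phi_s(z)\|$ and $q(s)=r(s)^{-\nu}$. The time of \eqref{free} satisfies $dt=q\,ds$. Hence \eqref{zubov} is equivalent to the linear inequalities
\begin{equation}\label{lin}
Aq(s_2)\ge q(s_1)+c\int_{s_1}^{s_2}q(s)\,ds,\qquad s_1\le s_2,
\end{equation}
along all orbits. In particular, $r(s_2)\le Mr(s_1)$.

We use \eqref{lin} on a window of length $T+1$. Centring the window at the present time halves the exponent in the gradient bound.

\begin{lemma}\label{lem:N}
For $f\in\mathcal F_T$ there is a function $N$, homogeneous of degree one and continuously differentiable away from the origin, such that for $\|z\|=1$
\[
\tfrac12\le N(z)\le T^C,\qquad \|\nabla N(z)\|\le T^Ce^{T/2},\qquad \nabla N(z)^\top G(z)\le-\tfrac12 .
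\]
\end{lemma}

\begin{proof}
Put $S=(T+1)/2$ and
\[
U(z)=\int_{-S}^Sk(s)\|\Phi_s(z)\|^{-\nu}ds,\qquad
k(s)=\begin{cases}1+c(S+s),&s<0,\\ A-c(S-s),&s\geq0.\end{cases}
\]
Then $1\le k\le A$ and $k(0-)-k(0+)=c$. Let $\|z\|=1$. Integration by parts and \eqref{lin} give
\[
\nabla U^\top G=\int_{-S}^Sk\,q'\,ds=Aq(S)-q(-S)-c\int_{-S}^Sq\,ds+c\ge c .
\]
Let $Q=\max_{[-S,S]}q\ge1$. Since $|q'|\le\nu q$ and $Q\le Aq(S)$,
\begin{equation}\label{UQ}
e^{-\nu}Q\le U(z)\le2SA^2q(S).
\end{equation}
Define
\[
N(z)=\int_0^S\|\Phi_s(z)\|\,ds+BU(z)^{-1/\nu},\qquad B=2^\nu\nu(2SA^2)^{\mu/\nu}/c\le T^C .
\]
Then $\frac12\le\int_0^1e^{-s}ds\le N(z)\le MS+eB$. By \eqref{UQ},
\[
\nabla N^\top G\le r(S)-1-2^\nu r(S)^\mu\le-\tfrac12,
\]
where the last step follows by treating $r(S)\le\frac12$ and $r(S)>\frac12$ separately.

It remains to bound the gradient. Let $Z(t,z)$ be the local flow of \eqref{free}. Then $\Phi_s(z)=Z(t(s,z),z)$, where $\int_0^{t(s,z)}\|Z(t,z)\|^\nu dt=s$. By Gronwall's inequality, $Y(s)=(\partial_zZ)(t(s,z),z)$ satisfies $\|Y(s)\|\le e^{|s|}$. Differentiating the two identities in $z$, we get
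\[
\partial_z\Phi_s=Y(s)-\nu G(\Phi_s)\int_0^s\frac{\Phi_{s'}^\top Y(s')}{r(s')^2}\,ds' .
\]
For $s'$ between $0$ and $s$, the ratio $r(s)/r(s')$ is at most $M$ if $s\ge0$, and at most $Mr(s)$ if $s<0$. Thus
\[
\|\partial_z\Phi_s\|\le2Me^{|s|}\max\{1,r(s)\}.
\]
The gradient of the first summand of $N$ is therefore at most $Ce^S$ in norm. Also, for $|s|\le S$,
\[
\bigl\|\nabla_z\|\Phi_s\|^{-\nu}\bigr\|\le Ce^S\max\{r(s)^{-\mu},r(s)^{-\nu}\}\le Ce^SQ^{\mu/\nu}.
\]
With the lower bound in \eqref{UQ}, this yields $\|\nabla(U^{-1/\nu})\|\le CSe^S$.
\end{proof}

\begin{lemma}\label{lem:V}
Every $f\in\mathcal F_T$ has an admissible function of degree $\gamma=\mu+1$ with
\[
k_0,\w\ge1/C,\qquad k_1\le T^C,\qquad k_2\le T^Ce^{T/2},\qquad k_3\le T^Ce^{T}.
\]
\end{lemma}

\begin{proof}
Let $\ell=T^Ce^{T/2}\geq1$ be the gradient bound of Lemma~\ref{lem:N}. By homogeneity it holds at every $z\ne0$. Take $\varepsilon=1/(12\ell)$ and a fixed smooth probability density $\omega$ supported in the unit ball, and put
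\[
\tilde N(z)=\int N(z+\varepsilon\|z\|\xi)\,\omega(\xi)\,d\xi .
\]
This function is homogeneous of degree one, and
\[
\nabla\tilde N(z)=\int\Bigl(I+\varepsilon\frac{z}{\|z\|}\xi^\top\Bigr)\nabla N(z+\varepsilon\|z\|\xi)\,\omega(\xi)\,d\xi .
\]
On the unit sphere $|\tilde N-N|\le1/12$ and $\|\nabla\tilde N\|\le2\ell$. Since $\|G'\|\le2$, we also have there
\[
\nabla\tilde N^\top G\le-(1-\varepsilon)/2+3\varepsilon\ell\le-1/5 .
\]
The substitution $\zeta=z+\varepsilon\|z\|\xi$ writes $\nabla\tilde N(z)$ as an integral of $\nabla N(\zeta)$ against a kernel that is smooth in $z\neq0$. For $\|z\|=1$, the $z$-derivative of this kernel is $O(\varepsilon^{-d-1})$ and is supported in a ball of radius $\varepsilon$, where $d\le n$ is the dimension. Hence $\tilde N$ is smooth away from the origin and $\|\tilde N''\|\le C\ell/\varepsilon\le C\ell^2$ on the sphere.

The function $V=\tilde N^{\mu+1}$ has the stated constants. It is twice continuously differentiable at the origin because its degree exceeds two.
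\end{proof}

\subsection{An extremal planar system}

Let $(r,\theta)$ be polar coordinates with frame $(e_r,e_\theta)$. Put
\[
\eta=\frac{c}{\nu AT}=\frac{A-1}{\nu AT^2},\qquad D=\frac{4\ln M}{\pi},\qquad B_0=2D+(\mu+1)(D+1),
\]
and define
\[
\rho(\theta)=\sqrt{\sin^2\theta+\varepsilon^2},\qquad
b=\frac{(1-(\mu+1)\eta)\,\rho}{1+B_0\rho},\qquad a=\eta-Db\sin^2\theta .
\]
From now on, $\varepsilon\in(0,1)$ is determined by $\int_0^\pi d\theta/b=T-1$. Since $\int_0^\pi d\theta/\rho=2\ln(1/\varepsilon)+O(1)$, such a number exists and
\begin{equation}\label{eps}
e^{-T/2}/C\le\varepsilon\le Ce^{-T/2}.
\end{equation}
Set $F(x)=r^\mu(ae_r+be_\theta)$, $F(0)=0$, and
\begin{equation}\label{fT}
f_T(x,y)=F(x)+\beta\bigl(\|y\|^2-\|x\|^2\bigr)\bigl(\|x\|^2+\|y\|^2\bigr)^{\nu/2-1}Jx,\qquad f_T(0,0)=0.
\end{equation}
This function is continuously differentiable and homogeneous of degree $\mu$, and $f_T(z,z)=F(z)$.

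Without delay, a solution lingers near the horizontal axis, where it grows slightly, and then contracts during a half-turn. With delay, the growth slows the rotation and can stop it.

\begin{lemma}\label{lem:class}
There is $\beta\in(0,1]$, depending only on $\mu$ and $\Lambda$, such that $f_T\in\mathcal F_T$.
\end{lemma}

\begin{proof}
Since $|\rho'|\le1$, we have $|b'|\le b/\rho$. Consequently
\[
|b'|+B_0b\le1-(\mu+1)\eta,\qquad |a|\le\eta+Db,\qquad|a'|\le2Db .
\]
In the polar frame,
\[
F'=r^\nu\begin{pmatrix}\mu a&a'-b\\ \mu b&b'+a\end{pmatrix}.
\]
The absolute values of the entries of the last matrix sum to at most $(\mu+1)\eta+B_0b+|b'|\le1$. Thus $\|F'(z)\|\le\|z\|^\nu$, and in particular $|a|,b\le1$. Since $\Lambda>1$, bounds \eqref{fb} hold with constant $\Lambda$ for small $\beta$.

We now verify \eqref{lin}. Along the flow of $G$,
\[
\frac{d\theta}{ds}=b,\qquad \frac{d\ln r}{ds}=\eta-D\sin^2\theta\,\frac{d\theta}{ds}.
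\]
Put $S_0=T-1$ and $E=e^{\nu\eta S_0}$, so that $E\le e^{c/A}\le A/(A-c)\le A$. On an interval of length $S_0$ the angle advances by $\pi$, and $q$ is multiplied by $A^2/E\ge A$. On a shorter interval $q$ decreases at most by the factor $E$. Hence
\[
q(s)\le EA^{-\lfloor(s_2-s)/S_0\rfloor}q(s_2),\qquad s\le s_2 .
\]
With $j=\lfloor(s_2-s_1)/S_0\rfloor$, the right-hand side of \eqref{lin} is therefore at most
\[
Eq(s_2)\Bigl(A^{-j}+cS_0\sum_{i=0}^jA^{-i}\Bigr)=Eq(s_2)\Bigl(A-\frac{A-A^{-j}}{T}\Bigr)\le E(A-c)q(s_2)\le Aq(s_2).\qedhere
\]
\end{proof}

We fix this value of $\beta$.

\begin{lemma}\label{lem:R}
Let $h\delta^\nu=C_0\varepsilon/\eta$, where $C_0=4e^{\nu(8D+1)}/\beta$. No solution of \eqref{sys}, \eqref{fT} with $\|x(0)\|\ge\delta$ tends to zero.
\end{lemma}

\begin{proof}
Suppose that such a solution tends to zero. Shift the time origin to the last instant at which $r=\delta$. As $\dot r=ar^\mu$, we have $0<r(t)<\delta$ for $t>0$. For $t\ge h$,
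\[
\dot\theta=r^\nu\bigl(b(\theta)-\Psi(l(t))\bigr),\qquad l(t)=\ln\frac{r(t)}{r(t-h)}=\int_{t-h}^tar^\nu\,dt',
\]
where $\Psi(l)=\beta(1-e^{-2l})(1+e^{-2l})^{\nu/2-1}$. Here $|l(t)|\le h\delta^\nu=o(\eta)$ by \eqref{eps}. Since $\Psi(0)=0$ and $\Psi'(0)=2^{\nu/2}\beta$, in this range $|\Psi(l)|\le C|l|$, and $\Psi(l)\ge\beta l$ if $l\ge0$. In particular, $|\dot\theta|\le2\delta^\nu$ for $t\geq h$.

On the intervals $I_j=[j\pi-\eta,j\pi+\eta]$ we have $a\ge\eta/2$, so $r$ increases. On the closed gaps between them we have $b\ge\eta/C$. There, for $t\ge h$,
\[
\dot\theta\ge r^\nu b/2>0,\qquad \frac{d\ln r}{dt}\ge-Dbr^\nu\ge-2D\dot\theta .
\]
Thus each gap is crossed at most once, and only forwards.

Let $j$ be the least integer with $j\pi-\eta>\theta(h)$, so that $j\pi-\theta(h)<4$. Let $t_1\in(h,\infty]$ be the first time after $h$ at which $\theta=j\pi$. Then
\[
r(t)\ge r(h)e^{-8D}\ge\delta e^{-8D-1},\qquad h\le t<t_1 .
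\]
Since $r\to0$, the time $t_1$ is finite. As $2h\delta^\nu<\eta$, we have $t_1>2h$ and $\theta\in I_j$ on $[t_1-h,t_1]$. Therefore
\[
l(t_1)\ge\tfrac12\eta\, h\delta^\nu e^{-\nu(8D+1)}=2\varepsilon/\beta .
\]
It follows that $\Psi(l(t_1))\ge2\varepsilon>b(j\pi)$, so $\dot\theta(t_1)<0$. This is impossible, because $\theta$ reaches $j\pi$ from below.
\end{proof}

\begin{lemma}\label{lem:K}
Let $h\delta^\nu=100\,\varepsilon^2/(\beta\eta)^2$. For system \eqref{sys}, \eqref{fT}, every admissible $V$ and all $\w_1,\w_2\ge0$, there is $\varphi$ with $\|\varphi\|_h=\|\varphi(0)\|=\delta$ and $\dot v(\varphi)>0$.
\end{lemma}

\begin{proof}
Write $V=r^\gamma p(\theta)$ with $p>0$, and put $K=\eta/\varepsilon$. By \eqref{Vb}, $\gamma ap+bp'<0$. Since $a(0)=\eta$ and $b(0)\le\varepsilon$, we get $-p'(0)\ge Kp(0)$. On $[0,2/K]$ we have $a\ge\eta/2$ and $b\le3/K\le\min\{\eta/2,\beta/2\}$. Hence on this interval
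\begin{equation}\label{pp}
p'<0,\qquad \gamma p\le|p'| .
\end{equation}

There is $\theta_*\in[0,2/K]$ at which $p''\ge K|p'|/4$. Otherwise $|p'(\theta)|\ge Kp(0)e^{-K\theta/4}$ on the interval, which gives the contradiction
\[
p(0)\ge\int_0^{2/K}|p'|\,d\theta\ge4(1-e^{-1/2})p(0)>p(0).
\]

Let $x$ have polar coordinates $(\delta,\theta_*)$, and let $\varphi_i(\tau)=\max\{0,1+i\tau/h\}\,x$ for $i\ge1$. For these functions
\[
g=f_T(x,0)=\delta^\mu\bigl(ae_r+(b-\beta)e_\theta\bigr).
\]
By \eqref{vdot},
\begin{equation}\label{limit}
\lim_{i\to\infty}\dot v(\varphi_i)\ge\nabla V^\top F+h\,g^\top V''g+h\,\nabla V^\top\partial_xf_T(x,0)\,g .
\end{equation}
The first term equals $\delta^{\gamma+\nu}(\gamma ap+bp')\ge-3\delta^{\gamma+\nu}|p'|/K$. By \eqref{pp}, $\|\nabla V\|\le2\delta^{\gamma-1}|p'|$, so the third term is at least $-2\Lambda^2h\delta^{\gamma+2\nu}|p'|$. The polar form of the Hessian gives
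\[
g^\top V''g=\delta^{\gamma+2\nu}\bigl[\gamma(\gamma-1)pa^2+2(\gamma-1)p'a(b-\beta)+(p''+\gamma p)(b-\beta)^2\bigr].
\]
Every summand is nonnegative, because $a>0$, $p'<0$ and $b-\beta\le-\beta/2$. The bracket is thus at least $\beta^2K|p'|/16$. For large $T$ we have $\beta^2K\ge64\Lambda^2$, and the right-hand side of \eqref{limit} is at least
\[
\delta^{\gamma+\nu}|p'|\Bigl(\frac{\beta^2K}{32}\,h\delta^\nu-\frac3K\Bigr)>0 .
\]
None of the conditions on $T$ depends on $V$, $\gamma$ or the weights.
\end{proof}

We can now prove the main result, stated for arbitrary $L$.

\begin{theorem}\label{th:main}
Fix $n\ge2$, $\mu>1$, $M>1$ and $\Lambda>L>0$. There are $C$ and $T_0$, depending only on these parameters, such that the following holds for all $T\ge T_0$ and $h>0$.

\textup{(a)} Every $f\in\mathcal F_T$ satisfies
\[
h\Delta_R(f)^\nu\ge T^{-C}e^{-LT/2},\qquad h\Delta_K(f)^\nu\ge T^{-C}e^{-LT}.
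\]

\textup{(b)} There is a planar $f_T\in\mathcal F_T$, independent of $h$, such that
\[
h\Delta_R(f_T)^\nu\le hR(f_T)^\nu\le CT^2e^{-LT/2},\qquad
h\Delta_K(f_T)^\nu\le h\delta_K(f_T)^\nu\le CT^4e^{-LT}.
\]
\end{theorem}

\begin{proof}
Take $L=1$. Part (b) follows from Lemmas~\ref{lem:class}--\ref{lem:K} together with \eqref{order} and \eqref{eps}.

For (a), use the function of Lemma~\ref{lem:V}. Theorem~\ref{th:LR} applies with $\alpha=2$ and $h\delta^\nu=T^{-C'}e^{-T/2}$, if $C'$ is large enough. Since $\kappa\ge T^{-C}$ and $h\Delta^\nu\le h\delta^\nu\le1$, it gives $\Delta\ge T^{-C}\delta$.

In Theorem~\ref{th:LK} take $\w_0=\w_1=h\w_2=\w/3$ and $\chi^{2\mu}=\w_1/(2k_2m)$, which is allowed because $\gamma-1=\mu$. Both $k_2m(1+\chi^{-2\mu})$ and $mm_1k_2+m^2k_3$ are at most $T^Ce^T$. For $h\delta^\nu=T^{-C'}e^{-T}$ with $C'$ large, the theorem therefore applies with $a_1\ge k_0/2$ and $(2k_2m+\w)h\delta^\nu\le1$. Then $(k_1+1)\Delta^\gamma\ge k_0\delta^\gamma/2$, and again $\Delta\ge T^{-C}\delta$.
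\end{proof}

\section{Illustrative example: a cubic system}

The second derivatives of $f_T$ are not bounded as $T\to\infty$. We now show that an exponentially small radius and an exponential gap do not depend on this feature.

Fix $P\ge24$ and let $0<\lambda\le1/(4P)$. With $u=(x_1,x_2)^\top$ and $r=\|u\|$, consider
\begin{equation}\label{cubic}
\begin{aligned}
\dot u&=\lambda r^2Ju+\lambda(Px_3^2-r^2)u,\\
\dot x_3&=\bigl(x_1^2-3x_2^2-x_3^2+\lambda(Px_3^2-r^2)\bigr)x_3+x_1\bigl(x_1(t-h)x_2-x_2(t-h)x_1\bigr),
\end{aligned}
\end{equation}
where omitted arguments equal $t$. This system is homogeneous and cubic, and its coefficients are at most $4$ in absolute value. In this section $C$ depends only on $P$, and $\lambda$ is small in terms of $P$. Put
\[
\sigma(\theta)=2\cos2\theta-1,\qquad \Sigma=\int_{-\pi/6}^{\pi/6}\sigma\,d\theta=\sqrt3-\frac\pi3=0.684\ldots,\qquad \Sigma_P=\Sigma-\frac8P .
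\]

If $r(0)>0$, then $r$ stays positive, and the polar angle of $u$ satisfies $\dot\theta=\lambda r^2$. We take $\theta$ as the independent variable and put $\xi=x_3/r$. Then, for $t\ge h$,
\begin{equation}\label{polar}
\frac{d\ln r}{d\theta}=P\xi^2-1,\qquad \lambda\frac{d\xi}{d\theta}=(\sigma-\xi^2)\xi+E\cos\theta,
\end{equation}
where
\[
E=\frac{r(t-h)}{r(t)}\sin\bigl(\theta(t)-\theta(t-h)\bigr).
\]
The first equation holds for all $t\ge0$. For the delay-free system both equations hold with $E=0$.

\begin{lemma}\label{lem:W}
The delay-free system of \eqref{cubic} satisfies \eqref{zubov} with $c=\lambda$ and $M\le C$. It has an admissible function of degree four with $k_0=\lambda/8$, $\w=\lambda/16$, $k_1\le C$ and $k_2\le C\lambda^{-1}e^{\Sigma/\lambda}$.
\end{lemma}

\begin{proof}
Define the smooth periodic function
\[
H(\theta)=\frac1\lambda\int_0^\infty\exp\Bigl(\frac2\lambda\int_\theta^{\theta+s}\sigma\Bigr)ds,\qquad\text{so that}\qquad\lambda H'=-1-2\sigma H .
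\]
From $-3s\le\int_\theta^{\theta+s}\sigma\le\min\{\Sigma,2-s\}$ we get
\[
1/6\le H\le3\lambda^{-1}e^{2\Sigma/\lambda},\qquad|H'|\le12H/\lambda .
\]
Put
\[
W=r^2(1+2\xi^2H)^{\lambda P}=r^{2-2\lambda P}(r^2+2x_3^2H)^{\lambda P},
\]
with $W=0$ for $r=0$. As $H^{\lambda P}\le C$, we have $r^2\le W\le Cr^{2-2\lambda P}\|x\|^{2\lambda P}$. Along delay-free solutions, \eqref{polar} gives $\lambda\,d\ln(1+2\xi^2H)/d\theta=-2\xi^2$. Using also \eqref{cubic} directly, we obtain
\begin{equation}\label{Wdot}
\dot W=-2\lambda r^2W,\qquad x_3\dot x_3\le r^2x_3^2-\tfrac12x_3^4\le r^4-\tfrac14x_3^4 .
\end{equation}

Hence $r^2\le W(x(0))$ and $x_3^2\le\max\{x_3(0)^2,2W(x(0))\}$. So $\|x(t)\|\le C\|x(t')\|$ whenever $t'\le t$. Integrating \eqref{Wdot} gives $\int_0^\infty\|x\|^4dt\le C\|x(0)\|^2/\lambda$, and therefore $t\|x(t)\|^4\le C\|x(0)\|^2/\lambda$. The norm is thus halved within time $C/(\lambda\|x(0)\|^2)$.

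Let $t_j$ be the first time at which the norm equals $2^{-j}\|x(0)\|$. By iteration, $\lambda\|x(0)\|^2t_{j+1}\le C4^j$. Also $\|x(t)\|\le C2^{-j}\|x(0)\|$ on $[t_j,t_{j+1}]$. This proves \eqref{zubov}.

Now let $V=W^2+\lambda x_3^4/4$, so that $\lambda\|x\|^4/8\le V\le C\|x\|^4$. Near a nonzero point of the $x_3$-axis, the derivatives of $W^2$ of order $i\le2$ are $O(r^{4-4\lambda P-i})$ and tend to zero on the axis. Together with homogeneity, this shows that $V$ is twice continuously differentiable. By \eqref{Wdot} and the inequality $r^2x_3^4\le3r^6+x_3^6/4$,
\[
\dot V\le-\lambda\bigl(r^6+x_3^6/4\bigr)\le-\lambda\|x\|^6/16 .
\]
Finally, $r^2+2x_3^2H\ge2r|x_3|\sqrt{2H}$ gives $\|\nabla\ln W\|\le C(\sqrt H+1/\lambda)/r$. On the unit sphere $W^2/r\le C$, and the bound on $k_2$ follows.
\end{proof}

\begin{lemma}\label{lem:grow}
Fix $C_1>0$. Suppose that \eqref{polar} holds on $[-\pi/6,\pi/6]$ with $E\ge0$, and that $\xi(-\pi/6)\ge\lambda e^{-\Sigma_P/\lambda}/C_1$ and $\xi(\pi/6)\le2$. If $\lambda$ is small in terms of $P$ and $C_1$, then $P\int_{-\pi/6}^{\pi/6}\xi^2d\theta\ge15/2$.
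\end{lemma}

\begin{proof}
The function $\xi$ stays positive, and $\lambda\,d\ln\xi/d\theta\ge\sigma-\xi^2$. Hence
\[
P\int_{-\pi/6}^{\pi/6}\xi^2d\theta\ge P\Sigma-P\lambda\ln\frac{\xi(\pi/6)}{\xi(-\pi/6)}\ge8-P\lambda\ln\frac{2C_1}\lambda .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:cubic}
For each $P\ge24$ there are $C,\lambda_0>0$ such that, for $0<\lambda<\lambda_0$ and all $h>0$, system \eqref{cubic} satisfies
\[
\lambda^Ce^{-\Sigma/\lambda}\le h\Delta_R^2\le hR^2\le e^{-\Sigma_P/\lambda},\qquad h\Delta_K^2\le e^{-2\Sigma_P/\lambda}.
\]
\end{theorem}

Since $2\Sigma_P>\Sigma$, the ratio $\Delta_K/\Delta_R$ is exponentially small in $1/\lambda$. For instance, $P=100$ gives $h\Delta_R^2\ge e^{-0.69/\lambda}$ and $h\Delta_K^2\le e^{-1.2/\lambda}$ for small $\lambda$.

\begin{proof}
The lower bound follows from Lemma~\ref{lem:W} and Theorem~\ref{th:LR} with $\alpha=2$, as in the proof of Theorem~\ref{th:main}.

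\emph{The bound on $R$.} Let $h\delta^2=e^{-\Sigma_P/\lambda}$, and suppose that a solution with $r(0)\ge\delta$ tends to zero. After a time shift, $r(0)=\delta$ and $r(t)<\delta$ for $t>0$. Since $d\ln r/d\theta\ge-1$, the angle tends to infinity. The system is odd, so we may assume that $\theta(h)\in[-3\pi/2-\lambda,-\pi/2-\lambda)$.

Until $\theta$ reaches $\pi/6$, we have $\theta-\theta(0)\le5\pi/3+2\lambda<6$, and hence $\delta e^{-6}\le r\le\delta$. On this time interval, for $t\ge h$,
\[
\lambda h\delta^2/C\le E\le1 .
\]
When $|\xi|\ge2$, equation \eqref{polar} gives $\lambda\,d|\xi|/d\theta\le-|\xi|^3/2$. Whatever its value at $t=h$, the function $|\xi|$ thus enters $[0,2]$ within an angle $\lambda/4$ and stays there. In particular, $|\xi|\le2$ on $[-\pi/2,\pi/6]$.

Apply variation of constants to the second equation of \eqref{polar} on $[-\pi/2,-\pi/6]$. The coefficient $\sigma-\xi^2$ is at least $-7$, and its integral is less than $-1$. The forcing is nonnegative. Keeping only the forcing on the last subinterval of length $\lambda$, we obtain
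\[
\xi(-\pi/6)\ge-2e^{-1/\lambda}+\lambda h\delta^2/C\ge\lambda e^{-\Sigma_P/\lambda}/(2C).
\]
By Lemma~\ref{lem:grow}, $\ln(r/\delta)\ge15/2-6>0$ at $\theta=\pi/6$. This is a contradiction, so $R\le\delta$.

\emph{The bound on $\Delta_K$.} Let $V$ be any admissible function. Put $\xi_0=e^{-\Sigma_P/\lambda}$, let $u_0$ be the unit vector with angle $-\pi/6$, and set $\psi(\xi)=\gamma^{-1}\ln V(u_0,\xi)$.

Follow the delay-free solutions starting at $(u_0,\pm\xi_0)$ for one full turn. Along them $|\xi|\le1$. At the end $\xi=\pm\xi_1$, where $0<\xi_1\le\xi_0e^{-2\pi/\lambda}$, and $\ln r\ge15/2-2\pi>1$ by Lemma~\ref{lem:grow}. Since $V$ decreases,
\[
\psi(\pm\xi_0)\ge1+\psi(\pm\xi_1).
\]
Thus $\psi(\xi)-\xi^2/\xi_0^2$ attains its minimum over $[-\xi_0,\xi_0]$ at an interior point. There $\psi''\ge2/\xi_0^2$, and
\[
\partial_{x_3}^2V=\bigl(\gamma\psi''+\gamma^2(\psi')^2\bigr)V\ge2\gamma V/\xi_0^2 .
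\]
Let $V_0$ be the minimum of $V$ on the unit sphere. The point just found has norm at least one, so $k_3\ge2\gamma V_0/\xi_0^2$. At a minimiser $x$ on the sphere, $\nabla V=\gamma V_0x$, whence $\w\le2m\gamma V_0$. Moreover, $m\ge1-\lambda P\ge3/4$, as one sees by evaluating $f$ at $x=(0,0,1)^\top$, $y=0$. Every radius in Theorem~\ref{th:LK} therefore satisfies
\[
h\Delta^2\le h\delta^2<\frac{\w}{4m^2k_3}\le\frac{\xi_0^2}{4m}\le\xi_0^2 .\qedhere
\]
\end{proof}

\section{Discussion}

\begin{itemize}
\item[$\star$] An estimate of the form \eqref{est} can only hold for $\Delta\le R$. By Theorem~\ref{th:main}, no result valid on all of $\mathcal F_T$, however it is proved, can enlarge the worst-case Razumikhin radius by more than a polynomial factor in $T$. By Lemma~\ref{lem:W} and Theorem~\ref{th:cubic}, a radius polynomial in the delay-free rate $c$ cannot be guaranteed even for cubic systems with bounded coefficients and a sufficiently large fixed overshoot.

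\item[$\star$] The gap comes from the cross term of \eqref{func}, whose derivative contains the Hessian of $V$. The Razumikhin estimate involves only the gradient. In the examples, every admissible function must vary sharply across a thin layer, which is much more costly for the Hessian.

\item[$\star$] Lemma~\ref{lem:K} rules out closing the gap by tuning $\w_1,\w_2$ or by bounding \eqref{vdot} more carefully. It also covers the combined approach of \citet{PAM21}, for the standard dilation and the Euclidean norm. That approach improves the lower bound of the functional but still requires $\dot v\le0$ on a ball.

\item[$\star$] The obstruction concerns functional \eqref{func}, and not every Krasovskii functional. The test functions in Lemma~\ref{lem:K} are steep, whereas the Razumikhin argument starts at $t=h$, when the solution is already slowly varying. A functional can use the same fact. If $t\ge h$ and $\|x\|\le\delta$ on $[t-2h,t]$, then \eqref{fb} and \eqref{Vb} give, with $b_0=2mm_2k_2\delta^\nu$,
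\[
\dot V\le-\w\|x(t)\|^{\gamma+\nu}+b_0\int_{t-2h}^t\|x(t)\|^{\gamma-1}\|x(s)\|^\mu ds .
\]
So the derivative of $V(x(t))+b_0\int_{-2h}^0(2h+\tau)\|x(t+\tau)\|^{\gamma+\nu}d\tau$ is at most $-(\w-4hb_0)\|x(t)\|^{\gamma+\nu}$. This bound does not involve $k_3$.

\item[$\star$] Theorem~\ref{th:main} is a worst-case statement and does not order the two estimates for each individual system. Its exponents are sharp under bounds on first derivatives only. We have not determined the polynomial factors, nor the sharp worst-case exponents for polynomial systems. For the cubic example we have bounded $\Delta_K$, but not $\delta_K$.
\end{itemize}

\section{Conclusion}

For homogeneous time-delay systems of degree $\mu>1$ in the class $\mathcal F_T$, the worst-case value of $hR^{\mu-1}$ is $e^{-LT/2}$, up to polynomial factors in $T$. The known Razumikhin estimate reaches this value once the Lyapunov function is chosen suitably. The complete type functional reaches $e^{-LT}$, and no choice of homogeneous Lyapunov function and weights improves that worst-case exponent.

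\end{document}
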